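# On the dominant of the s-t-cut polytope: A short proof of the adjacency theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Skutella and Weber characterized the adjacent vertices of the dominant of the s-t-cut polytope, for connected undirected graphs and for directed graphs. We give one short proof for both cases. If two minimal s-t-cuts are defined by nested node sets, the smallest face containing them has as many dimensions as an associated bipartite graph has components. This yields necessity and sufficiency at once.

**Keywords** Cuts · Adjacency · Polyhedral combinatorics

**Mathematics Subject Classification** 90C27 · 90C35 · 90C57

## 1 Introduction

The subject of this note is the dominant $P^{\uparrow}_{s\text{-}t\text{-cut}}$ of the s-t-cut polytope, the feasible region of the linear program dual to the path formulation of the maximum flow problem. Its vertices correspond to the inclusionwise minimal s-t-cuts. Skutella and Weber [8, Theorems 1 and 2] determined which of them are adjacent. We reprove their result by solving the system of all constraints that are tight at two given vertices.

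**Notation** Let $G=(V,E)$ be a finite graph, either directed, or undirected and connected, with distinct nodes $s$ and $t$. Paths are simple, may consist of a single node, and are directed if $G$ is. For disjoint $X,Y\subseteq V$, we write $E(X,Y)$ for the set of edges leading from $X$ to $Y$, where an undirected edge leads both ways. We put $\delta(X):=E(X,V\setminus X)$, and $G[X]$ is the subgraph induced by $X$.

A *shore* is a node set $X$ with $s\in X$ and $t\notin X$. In this case $C=\delta(X)$ is an *s-t-cut*, and $X$ is a *shore of* $C$. Following [8], an inclusionwise minimal s-t-cut is called *basic*. An edge set $F$ has incidence vector $\chi^F$, and $x(F):=\sum_{e\in F}x_e$. Paths are treated as edge sets where convenient.

**The polyhedron $P^{\uparrow}_{s\text{-}t\text{-cut}}$** By definition,

$$P^{\uparrow}_{s\text{-}t\text{-cut}}:=\operatorname{conv}\{\chi^C\mid C\text{ is an s-t-cut}\}+\mathbb R^E_+ .$$

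Like [8], we start from the classical fact [7, Corollary 13.1b] that this is the solution set of

$$x\ge 0,\qquad x(P)\ge 1\quad\text{for every s-t-path }P. \tag{1}$$

For completeness, here is the usual argument. All points of the dominant satisfy (1), since every s-t-cut meets every s-t-path. Conversely, regard a solution $x$ of (1) as edge lengths. For $0\le\theta<1$, the nodes at distance at most $\theta$ from $s$ form a shore $X_\theta$. An edge $e$ lies in $\delta(X_\theta)$ only for $\theta$ in an interval of length at most $x_e$. Hence $x$ dominates the convex combination $\int_0^1\chi^{\delta(X_\theta)}\,d\theta$.

**Results from the literature** Garg and Vazirani [4] characterized adjacency for an extended formulation of (1) with node variables. For $P^{\uparrow}_{s\text{-}t\text{-cut}}$ itself, the only complete proof we know is that of Skutella and Weber [8]. They show that adjacent cuts have nested shores $X_1\subsetneq X_2$. For such shores, adjacency is equivalent to the connectivity of $G[X_2\setminus X_1]$ in the undirected case, and of a bipartite graph $H$ (Definition 2 below) in the directed case. Their seven lemmas rest on four arguments:

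- Submodularity of the cut function forces nested shores (Lemmas 1 and 4).
- An identity between four cuts rules out a disconnected $G[X_2\setminus X_1]$ (Lemmas 2 and 5).
- If $H$ is disconnected, two further cuts are built from reachability sets and verified through four set identities (Lemma 6).
- For sufficiency, a spanning tree selects $|E|-1$ tight constraints, which are then ordered into a triangular matrix (Lemmas 3 and 7).

Connectivity criteria of this kind go back to Chvátal's theorem on the stable set polytope [2]. For set covering polyhedra, Aguilera, Katz, and Tolomei [1, Theorem 4.3] show that two vertices are adjacent if their *joint saturation graph* is connected. For nested shores that graph is $H$, so their theorem offers an alternative to the fourth argument. It does not replace the other three, because the condition is not necessary for set covering polyhedra in general. Nikolaev and Korostil [5] treat the related question for global cuts in complete graphs, again by submodularity.

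**Our contribution** We replace all four arguments by one remark: a path meets a cut exactly once if and only if its nodes in the shore form an initial segment. Since the intersection of two initial segments is an initial segment, adjacent cuts have nested shores (Lemma 1). For nested shores, the same remark lists *all* constraints that are tight at both cuts. Each of them either fixes a coordinate or reads $x_e+x_f=1$ for an edge $ef$ of $H$. The smallest face containing both cuts therefore has one dimension per component of $H$ (Lemma 2).

In particular, the necessity of the condition on $H$, the most involved step in [8], needs no argument of its own. Neither lemma distinguishes directed from undirected graphs, and no result of [1] or [8] is assumed.

Several ingredients are borrowed. The graph $H$, the use of $X_1\cap X_2$, Observation 2, and the splicing of paths in Lemma 2 all appear in [8]. Lemma 1 is a path version of the familiar flow argument that the shores of minimum cuts are closed under intersection; see Picard and Queyranne [6]. Reading off a face from the constraints tight at a midpoint is standard. Del Pia and Xu [3] recently did so for multilinear polytopes, also obtaining one parameter per component of an auxiliary graph.

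Section 2 contains three elementary observations, and Sect. 3 proves the two lemmas and the two theorems.

## 2 Vertices and faces

**Observation 1** *Let $X$ be a shore and $P$ an s-t-path. Then $|P\cap\delta(X)|=1$ if and only if the nodes of $P$ in $X$ form an initial segment of $P$.*

*Proof* The path starts in $X$ and ends outside $X$. If it never returns after leaving $X$, it has exactly one edge in $\delta(X)$. Otherwise it leaves $X$ at least twice, each time along an edge of $\delta(X)$. □

**Observation 2** *Let $\delta(X)$ be a basic s-t-cut with shore $X$, and let $e\in\delta(X)$ lead from $u\in X$ to $v\notin X$. Then $G[X]$ contains an s-u-path and $G[V\setminus X]$ contains a v-t-path.*

*Proof* Let $R$ be the set of nodes reachable from $s$ without using $\delta(X)\setminus\{e\}$. Then $\delta(R)\subseteq\delta(X)\setminus\{e\}$, so minimality forces $t\in R$. Thus some s-t-path meets $\delta(X)$ in $e$ alone. By Observation 1, its parts before and after $e$ are the required paths. □

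It follows that $\chi^C$ is a vertex for every basic cut $C$: it is the only vector that vanishes outside $C$ and satisfies $x(P)=1$ for the s-t-paths just found. There are no other vertices, since a vertex of the dominant is the incidence vector of an s-t-cut and dominates no other such vector. Two distinct basic cuts are *adjacent* if their incidence vectors lie on a common one-dimensional face.

For the rest of the note, $C_1$ and $C_2$ are distinct basic s-t-cuts, and $X_1$ and $X_2$ denote shores of $C_1$ and $C_2$.

**Definition 1** An s-t-path $P$ is *tight* if $|P\cap C_1|=|P\cap C_2|=1$. Let $A\subseteq\mathbb R^E$ be the affine space given by

$$x_e=0\quad\text{for }e\notin C_1\cup C_2,\qquad x(P)=1\quad\text{for every tight path }P. \tag{2}$$

**Observation 3** *The smallest face of $P^{\uparrow}_{s\text{-}t\text{-cut}}$ containing $\chi^{C_1}$ and $\chi^{C_2}$ has dimension $\dim A$. In particular, $C_1$ and $C_2$ are adjacent if and only if $A$ is a line.*

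*Proof* System (2) consists of exactly those constraints of (1) that hold with equality at both vectors. So the face is $A\cap P^{\uparrow}_{s\text{-}t\text{-cut}}$. The midpoint of the two vectors satisfies all other constraints strictly, and hence the face contains a neighborhood of the midpoint in $A$. □

## 3 Adjacency

The following two lemmas hold for both kinds of graphs. They are specialized to undirected graphs in Sect. 3.1 and to directed graphs in Sect. 3.2.

**Lemma 1** *If $C_1$ and $C_2$ are adjacent, then $X_1\cap X_2$ is a shore of $C_1$ or of $C_2$.*

*Proof* Let $C:=\delta(X_1\cap X_2)$. An edge leaving $X_1\cap X_2$ leaves $X_1$ or $X_2$, so $C\subseteq C_1\cup C_2$. By Observation 1, a tight path $P$ meets each of $X_1$ and $X_2$ in an initial segment. It meets $X_1\cap X_2$ in the shorter of these, so $|P\cap C|=1$. Hence $\chi^C\in A$.

By Observation 3, $A$ is the line through $\chi^{C_1}$ and $\chi^{C_2}$. A line contains at most two 0/1-vectors, so $C=C_1$ or $C=C_2$. □

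Now suppose that $X_1\subsetneq X_2$. Then $X_1$, $Z:=X_2\setminus X_1$, and $Y:=V\setminus X_2$ partition $V$, and

$$C_1\cap C_2=E(X_1,Y),\qquad C_1\setminus C_2=E(X_1,Z),\qquad C_2\setminus C_1=E(Z,Y). \tag{3}$$

**Definition 2** (cf. [8, Definition 3]) For $X_1\subsetneq X_2$, let $H$ be the undirected bipartite graph with node classes $C_1\setminus C_2$ and $C_2\setminus C_1$ in which $e\in C_1\setminus C_2$ and $f\in C_2\setminus C_1$ are joined exactly when $G[Z]$ contains a path from the end of $e$ in $Z$ to the end of $f$ in $Z$.

**Lemma 2** *If $X_1\subsetneq X_2$, then $\dim A$ equals the number of components of $H$. In particular, $C_1$ and $C_2$ are adjacent if and only if $H$ is connected.*

*Proof* By Observation 1, an s-t-path is tight if and only if it runs through $X_1$, $Z$, and $Y$ in this order, possibly skipping $Z$. Call $P\cap(C_1\cup C_2)$ the *trace* of $P$. We claim that the traces of tight paths are exactly the sets $\{e\}$ with $e\in C_1\cap C_2$ and the sets $\{e,f\}$ with $ef\in E(H)$.

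By (3), a tight path that skips $Z$ has a trace of the first kind. Any other tight path enters $Z$ along an edge $e$, follows a path in $G[Z]$, and leaves along an edge $f$. Its trace is of the second kind.

Conversely, let $e\in C_1$ and $f\in C_2$ with $e=f$ or $ef\in E(H)$. Observation 2 gives a path in $G[X_1]$ from $s$ to the end of $e$ in $X_1$, and a path in $G[Y]$ from the end of $f$ in $Y$ to $t$. If $e=f$, link them by $e$. Otherwise link them by $e$, the path from Definition 2, and $f$. As $X_1$, $Z$, and $Y$ are disjoint, the result is a simple path. It is tight and has trace $\{e,f\}$, which proves the claim.

System (2) is therefore equivalent to

$$
\begin{aligned}
x_e&=0 &&\text{for } e\notin C_1\cup C_2,\\
x_e&=1 &&\text{for } e\in C_1\cap C_2,\\
x_e+x_f&=1 &&\text{for } ef\in E(H).
\end{aligned}
$$

The first two rows fix the coordinates that are not nodes of $H$. The third says that, on each component $K$ of $H$, the vector $x$ takes a common value $\lambda_K$ on the nodes in $C_1$ and the value $1-\lambda_K$ on the nodes in $C_2$. The numbers $\lambda_K$ are arbitrary, so $\dim A$ is the number of components. The second assertion follows from Observation 3. □

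### 3.1 Undirected graphs

Here the connectivity of $H$ can be read off from $G[Z]$.

**Theorem 1** ([8, Theorem 1]) *In a connected undirected graph, distinct basic s-t-cuts with shores $X_1$ and $X_2$ are adjacent if and only if, after exchanging the indices if necessary, $X_1\subsetneq X_2$ and $G[X_2\setminus X_1]$ is connected.*

*Proof* An s-t-cut has only one shore, because every node can be reached by a path from $s$, and this path changes sides exactly at the edges of the cut. For adjacent cuts, Lemma 1 thus gives $X_1\cap X_2\in\{X_1,X_2\}$. So we may assume $X_1\subsetneq X_2$. By Lemma 2, it remains to compare $H$ with $G[Z]$.

If $G[Z]$ is connected, then $H$ is complete bipartite. Both of its classes are nonempty, as neither basic cut contains the other, so $H$ is connected.

Conversely, since $G$ is connected, every component of $G[Z]$ has an edge of $G$ leaving it, and this edge is a node of $H$ by (3). Neighbors in $H$ are attached to the same component of $G[Z]$. Hence $G[Z]$ is connected if $H$ is. □

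### 3.2 Directed graphs

A directed cut can have several shores. For instance, in the graph with edges $(z,s)$, $(s,a)$, $(a,t)$, the two basic cuts have the nested shores $\{s\}$ and $\{s,a\}$, but also the incomparable shores $\{s,z\}$ and $\{s,a\}$. Nestedness must therefore refer to a suitable choice of shores, as it does in [8, Definition 2]. The last sentence of the theorem specifies which choices work.

**Theorem 2** ([8, Theorem 2]) *In a directed graph, distinct basic s-t-cuts $C_1$ and $C_2$ are adjacent if and only if, after exchanging the indices if necessary, they have shores $X_1\subsetneq X_2$ for which $H$ is connected. Moreover, if they are adjacent, then their inclusionwise minimal shores are nested, and $H$ is connected for every nested pair of shores.*

*Proof* Let $C_1$ and $C_2$ be adjacent, with inclusionwise minimal shores $X_1$ and $X_2$. By Lemma 1, we may assume that $X_1\cap X_2$ is a shore of $C_1$. Minimality gives $X_1\subseteq X_2$, and the inclusion is proper since $C_1\ne C_2$. All remaining assertions are contained in Lemma 2. □
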